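# On the Price of Strong Mixing in Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

Kernel estimators of a conditional density are known to behave under strong mixing as they do under independence. We show that this equivalence breaks down in large models, for every estimator, and we locate the breakdown. Let the mixing coefficients be at most a fixed constant times $k^{-\theta}$, with $\theta>1$. Let the conditional density be one of $M$ candidates, where $\log M\sim\gamma\theta(\log n)^2/(2\log 2)$. For the worst set of candidates, the minimax $L_1$ risk is $n^{-\sqrt{1-\gamma}/2+o(1)}$ if $\gamma\le1$, and it does not tend to zero if $\gamma>1$. The same holds under $\rho$-mixing, whereas absolute regularity permits $\log M=o(n)$. For $\theta>2$ and a uniform design, we also find the minimax exponent for a Hölder conditional density that depends on one of many covariates. For the worst models with metric entropy at most $\varepsilon^{-r}$, the classical rate $n^{-1/(r+2)}$ becomes $(\log n)^{-2/r}$.

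*Key Words and Phrases:* $\alpha$-mixing, $\rho$-mixing, metric entropy, minimax rate, renewal process, variable selection.

## 1 Introduction

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary process, with $Y_t$ real and $X_t$ in a standard Borel space. From $Z_1,\dots,Z_n$ we wish to estimate the conditional density $f(y|x)$ of $Y_t$ given $X_t=x$. With $P_X$ the law of the covariate, errors are measured by

$$\|\hat f-f\|_p^p=\iint|\hat f(y|x)-f(y|x)|^p\,dy\,P_X(dx),\qquad p=1,2 .$$

De Gooijer and Zerom (2003) consider a scalar covariate and a twice differentiable $f$. They show that their re-weighted Nadaraya-Watson smoother has the same limit law under strong mixing as under independence. At the optimal bandwidth it suffices that $\alpha(k)=O(k^{-\theta})$ with $\theta>2$, and the squared error is of order $n^{-2/3}$. They point out that strong mixing is weaker than the $\rho$-mixing used by Fan, Yao and Tong (1996).

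Results of this kind suggest that strongly mixing data, with $\theta$ large enough, are about as informative as independent data. We ask whether this remains true when the statistician must also find the structure of $f$.

**A motivating example:** Suppose that $d$ covariates are recorded and that $f$ depends on only one of them. Irrelevant covariates are a familiar concern in conditional density estimation; see Hall, Racine and Li (2004). With independent data, a covariate with a fixed effect can be found as long as $\log d=o(n)$.

In a time series, an irrelevant covariate may be associated with the response during a spell, after which the association is redrawn with a random sign. If some irrelevant covariate has a spell covering the whole sample, it cannot be told apart from the relevant one. One might expect a bound on the mixing coefficients of the *entire* vector process to exclude this. Under polynomial strong mixing it does so only while $\log d$ is below a certain multiple of $(\log n)^2$.

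The purpose of this paper is to determine that multiple and the attainable accuracy below it. Put

$$\kappa=\frac{\theta}{2\log2}.$$

We show that, for choosing among $M$ possibilities, $n$ strongly mixing observations are worth about $m$ independent ones, where

$$\log M=\kappa\,(\log^2n-\log^2m).\tag{1}$$

With $m=\varepsilon^{-2}$, this replaces the equation $\log M=n\varepsilon^2$ that governs the accuracy $\varepsilon$ for independent data. For that theory see Le Cam (1973), Birgé (1983) and Yatracos (1985), and for conditional densities Bilodeau, Foster and Roy (2023). To our knowledge, neither the upper nor the lower bound expressed by (1) was known.

Section 2 recalls two existing approaches and defines the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methods

Our estimators compute statistics on blocks of $m$ consecutive observations and take medians over the blocks. This device goes back to Nemirovsky and Yudin (1983), and Lovas and Tukora (2026) apply it to kernel estimators under strong mixing. It succeeds if each of $M$ unlikely error events occurs in fewer than half of the blocks. The question is how large $M$ may be. The mixing coefficients used below are defined in Section 3.

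### 2.1 *Coupling and tail inequalities*

Under absolute regularity one can couple with independent blocks, as in Yu (1994). Take $K=\lfloor n/(2m)\rfloor$ blocks separated by gaps of length $m$. Berbee's (1979) lemma provides independent copies, each differing from its original with probability at most $\beta(m)$. If each event has probability at most $1/128$, the inequalities of Hoeffding and Markov give

$$P(\text{some event occurs in at least half of the blocks})\le Me^{-K/9}+4\beta(m).\tag{2}$$

So $m$ can be of order $n/(\log M+\log n)$. Strong mixing provides no such coupling.

The second approach adds up tail bounds for the individual events. This works well for exponential or stretched exponential mixing rates; see Modha and Masry (1996) and Merlevède, Peligrad and Rio (2011). For polynomial rates the tail bounds are polynomial (Rio, 2017, Chapter 6), and they accommodate only polynomially many events.

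### 2.2 *Medians over a tree of blocks*

Our approach treats all the events together. Suppose that two separated stretches of data each mislead us about at most $t$ events. The number of events on which both mislead us is an inner product of two vectors of length at most $\sqrt t$. A dimension-free covariance inequality shows that it is roughly at most $t\,\alpha(\text{gap})$. Each doubling of the stretch gains another such factor, and the product $\alpha(m)\alpha(2m)\alpha(4m)\cdots\alpha(n)$ leads to (1).

Write $L=\log n$. Let $K=2^{k_0}$ be the least power of two with $K\ge128\theta L$, and let $k_1$ be the largest integer with $4K2^{k_1}m\le n$.

A *cluster of level* $0$ is a block of $m$ consecutive times. A cluster of level $k+1$ consists of two clusters of level $k$, with $\lfloor2^km/L\rfloor$ unused times between them. A cluster of level $k\le k_1$ spans at most $2^km\{1+k/(2L)\}\le2^{k+1}m$ times.

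We place $K$ clusters of level $k_1$, starting at the times $1+4i2^{k_1}m$ for $0\le i<K$. Let $\mathcal B_{n,m}$ be the resulting family of blocks. Medians are taken over $\mathcal B_{n,m}$, as the midpoint of the two central values. We choose $m$ as the largest positive integer satisfying

$$\log M\le\kappa(L^2-\log^2m)-C_0L^{3/2},\tag{3}$$

where $C_0$ is the constant of Theorem 1.

**Definition for a finite dictionary.** Given conditional densities $f_1,\dots,f_M$, put $\chi_{ij}(x,y)=\operatorname{sgn}\{f_j(y|x)-f_i(y|x)\}$ and

$$\psi_{ij}(x,y)=\chi_{ij}(x,y)-\tfrac12\int\chi_{ij}(x,v)\{f_i(v|x)+f_j(v|x)\}\,dv .$$

Let $\hat\psi_{ij}$ be the median of the block averages of $\psi_{ij}$. The estimator is $f_{\hat\imath}$, where $\hat\imath$ minimizes $\max_j\hat\psi_{ij}$. This is a median version of the selection rules of Devroye and Lugosi (2001) and Baraud (2021). It requires no knowledge of $P_X$.

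**Definition for one relevant covariate.** Let $X_t=(X_{t1},\dots,X_{td})\in[0,1]^d$ and $Y_t\in[0,1]$. Let $s$ and $B$ be the smoothness parameters in Condition A.2 below. Use (3) with $M=d$, and put $N=\lceil m^{1/(2s+1)}\rceil$.

Consider the functions on $[0,1]^2$ that are polynomials of degree less than $s$ in each variable on each cell of the $N\times N$ grid. Let the vector $e(x,y)$ list their tensor product orthonormal basis, and put $e^\circ(x,y)=e(x,y)-\int_0^1 e(v,y)\,dv$.

In each block, average $e^\circ(X_{tj},Y_t)$ over the first $\lfloor m/3\rfloor$ times and over the last $\lfloor m/3\rfloor$ times. Let $S_j$ be the inner product of the two averages, and $\hat S_j$ its median over the blocks.

Let $\hat q_j$ be the full-sample projection estimator of the density of $(X_{tj},Y_t)$, using the same type of basis with $\lceil n^{1/(2s+2)}\rceil$ cells per axis. Its marginal $\hat q_0(y)=\int\hat q_j(x,y)\,dx$ does not depend on $j$.

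Let $C_1$ be a sufficiently large constant. If $\max_j\hat S_j>C_1N/m$, take $\hat q_{\hat\jmath}(x_{\hat\jmath},y)$, where $\hat\jmath$ attains the maximum. Otherwise take $\hat q_0(y)$. Finally, project in $L_2$ onto the closed convex set of conditional densities bounded by $B$. The result $\hat f$ is nonnegative and integrates to one.

## 3 Asymptotic behaviour

Consider the past $\sigma(Z_t:t\le0)$ and the future $\sigma(Z_t:t\ge k)$. The coefficient $\alpha(k)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over past events $E$ and future events $F$. The coefficient $\rho(k)$ is the maximal correlation between square integrable functions of the past and of the future. The coefficient of absolute regularity $\beta(k)$ is the total variation distance between their joint law and the product of their laws. Both $\rho(k)$ and $\beta(k)$ are at least $\alpha(k)$.

We use the following conditions.

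**A.1** The process is strictly stationary and $\alpha(k)\le C_\alpha k^{-\theta}$ for all $k\ge1$. The constants $C_\alpha,\theta>0$ are given and do not depend on $n$, $M$ or $d$.

**A.2** $X_t$ is uniform on $[0,1]^d$, $Y_t\in[0,1]$, and $f(y|x)=q(x_J,y)$ for an unknown index $J$ and an unknown function $q$. For given $s>0$ and $B>1$, the partial derivatives of $q$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

Generic positive constants $c$ and $C$ never depend on $n$, $m$, $M$ or $d$. The first theorem replaces the union bound.

**THEOREM 1.** *Assume* A.1. *There are $C_0$ and $n_0$, depending only on $\theta$ and $C_\alpha$, such that the following holds whenever $n\ge n_0$ and* (3) *is satisfied. Let $E_1,\dots,E_M$ be measurable sets with $P\{(Z_1,\dots,Z_m)\in E_j\}\le1/128$. Then, with probability at least $1-CL^{\theta+1}n^{-\theta}$, every $E_j$ occurs in fewer than half of the blocks of $\mathcal B_{n,m}$.*

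For a class $\mathcal F$ of conditional densities, let

$$R_n(\mathcal F)=\inf_{\hat f}\ \sup\ E\|\hat f-f\|_1 .$$

The infimum is over all estimators. The supremum is over all processes that satisfy A.1 and have $f\in\mathcal F$, with no restriction on $P_X$. Let $R_n(M)$ be the supremum of $R_n(\mathcal F)$ over all covariate spaces and all classes with at most $M$ members.

**THEOREM 2.** *Let $\theta>1$.*

*(i) Assume* A.1, $n\ge n_0$ *and* (3). *For every dictionary and every $f$,*

$$E\|f_{\hat\imath}-f\|_1\le5\min_j\|f_j-f\|_1+Cm^{-1/2}.$$

*(ii) Let $M_n\ge2$ and $\log M_n/(\kappa\log^2n)\to\gamma\in[0,\infty]$. Then*

$$R_n(M_n)=n^{-\frac12\sqrt{1-\gamma}+o(1)}\quad\text{if }\gamma\le1,\qquad\liminf_{n\to\infty}R_n(M_n)>0\quad\text{if }\gamma>1 .$$

*Part (ii) remains true if $\alpha(k)$ is replaced by $\rho(k)$ in* A.1.

**THEOREM 3.** *Let $\theta>2$ and $\log d_n/(\kappa\log^2n)\to\gamma\in[0,\infty]$. Let $R_n^*$ be the minimax value of $E\|\hat f-f\|_2^2$ over the processes satisfying* A.1 *and* A.2 *with $d=d_n$. Then*

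$$R_n^*=n^{-\min\left\{\frac{s}{s+1},\ \frac{2s}{2s+1}\sqrt{1-\gamma}\right\}+o(1)}\quad\text{if }\gamma\le1,\qquad\liminf_{n\to\infty}R_n^*>0\quad\text{if }\gamma>1 .$$

*For $\gamma<1$ and large $n$, the estimator of Section 2.2 has risk at most $C\{n^{-s/(s+1)}+m^{-2s/(2s+1)}\}$.*

The phenomenon also occurs in models that do not change with $n$. Let $H(\varepsilon,\mathcal F)$ be the logarithm of the least number of conditional densities needed to approximate every member of $\mathcal F$ within $\varepsilon$, in the distance $\sup_x\int|f(y|x)-f'(y|x)|\,dy$.

**COROLLARY 1.** *Let $\theta>1$ and $r>0$. If $H(\varepsilon,\mathcal F)\le\varepsilon^{-r}$ for $0<\varepsilon<1$, then $R_n(\mathcal F)\le C(\log n)^{-2/r}$ for large $n$. There is such a class with $R_n(\mathcal F)\ge c(\log n)^{-2/r}$ for all large $n$, even if $\alpha(k)$ is replaced by $\rho(k)$ in* A.1.

REMARK 1. Suppose instead that $\beta(k)\le C_\alpha k^{-\theta}$. Then (2) can replace Theorem 1 in the proofs of the upper bounds, with $m\asymp n/(\log M+\log n)$. Selection is consistent whenever $\log M=o(n)$. For every finite $\gamma$, the exponents in Theorems 2 and 3 are those for $\gamma=0$. The upper bound in Corollary 1 becomes $Cn^{-1/(r+2)}$. Thus the choice of mixing coefficient can change a polynomial minimax rate into a logarithmic one, however large $\theta$ is.

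REMARK 2. For $s=2$ the exponent in Theorem 3 is $\min\{2/3,(4/5)\sqrt{1-\gamma}\}$. The rate $n^{-2/3}$ of De Gooijer and Zerom (2003) is attainable without knowing the relevant covariate if $\gamma<11/36$, and is unattainable if $\gamma>11/36$. The second term is the nonparametric *testing* rate for $m$ observations; see Ingster and Suslina (2003).

REMARK 3. The lower bound in Theorem 2 uses a uniform design and infinitely differentiable densities with values in $[1/2,3/2]$. It is caused by the dependence, and not by sparse designs or heavy-tailed observations.

## 4 Concluding remarks

Polynomial strong mixing supports superpolynomially many simultaneous comparisons, which is more than individual tail bounds reveal. It does not support the general entropy theory available under independence or absolute regularity. Passing to $\rho$-mixing leaves the selection exponent unchanged.

The results concern worst cases. Particular models, such as Hölder classes in a fixed dimension, do much better than Corollary 1 because linear estimators suffice for them. We have not determined the factors $n^{o(1)}$, nor whether consistency is possible when $\gamma=1$. The estimators use the constants in A.1 and A.2, and their numerical constants were chosen for ease of proof.

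## Appendix: Proofs

The proofs use four lemmas, which are given at the end. We write $|\cdot|$ for the Euclidean norm.

*Proof of Theorem 1*

The argument is a recursion over dyadic scales, as in moment inequalities for $\rho$-mixing sums (Shao, 1995). Here it is applied to all $M$ events at once, and a small set of clusters is discarded for all of them.

Take $n$ large. Condition (3) implies $n/m\ge e^{c\sqrt L}$, so $k_0<k_1\le2L$. For a cluster $v$, let $U_v\in[0,1]^M$ list the proportions of its blocks in which $E_1,\dots,E_M$ occur.

A cluster $v$ of level $k\ge k_0$ consists of $K$ clusters of level $k-k_0$, separated by lags of at least $2^km/(KL)$. Lemma 2 gives

$$\max_jP(U_{v,j}>1/4)\le\pi_k:=n^{-\theta}+2KC_\alpha(KL)^\theta(2^km)^{-\theta}.\tag{4}$$

Put $p=L^{3/2}$ and $\Phi(u)=\sum_j(u_j-1/4)_+^p$. For $x,y\ge0$,

$$\Big(\frac{x+y}2\Big)^p\le n^{-\theta}(x^p+y^p)+e^{4\theta^2\sqrt L}(xy)^{p/2}.\tag{5}$$

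To see this, let $\delta=2\theta/\sqrt L\le1/2$. If $|x-y|\ge\delta(x+y)$, the left side is at most $(1+\delta)^{-p}\max(x,y)^p$, and $(1+\delta)^{-p}\le e^{-p\delta/2}=n^{-\theta}$. Otherwise it is at most $(1-\delta^2)^{-p/2}(xy)^{p/2}$, and $(1-\delta^2)^{-p/2}\le e^{p\delta^2}$.

Define thresholds by

$$t_{k_0}=M,\qquad t_{k+1}=t_k\,(2^km)^{-\theta}e^{(4\theta^2+1)\sqrt L}.$$

At level $k_0$ put $\tilde U_v=U_v$. If $v$ has level $k+1$ and halves $v',v''$, put $U_v^*=(\tilde U_{v'}+\tilde U_{v''})/2$. Set $\tilde U_v=U_v^*$ if $\Phi(U_v^*)\le t_{k+1}$. Otherwise call $v$ *discarded* and set $\tilde U_v=0$. At each level $k$, the vector $\tilde U_v$ depends only on the data in $v$, and it satisfies $0\le\tilde U_v\le U_v$ and $\Phi(\tilde U_v)\le t_k$.

Let $\xi_j=(\tilde U_{v',j}-1/4)_+^{p/2}$, and define $\zeta_j$ in the same way from $v''$. Then $|\xi|^2,|\zeta|^2\le t_k$. By (4) and the Cauchy–Schwarz inequality, $(E\xi_j)^2\le\pi_kE\xi_j^2$. Hence $|E\xi|^2\le\pi_kt_k$, and likewise for $\zeta$. The two halves are separated by a lag of at least $2^km/L$. Convexity of the positive part, (5) and Lemma 1 now give

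$$E\Phi(U_v^*)\le2n^{-\theta}t_k+e^{4\theta^2\sqrt L}\big\{\pi_k+10C_\alpha(2^km/L)^{-\theta}\big\}t_k\le L^{-2}t_{k+1}.$$

So each cluster is discarded with probability at most $L^{-2}$.

We have $\log(2^{k_1}m)=L+O(\log L)$ and $\log(2^{k_0}m)=\log m+O(\log L)$. Therefore

$$\theta\sum_{k=k_0}^{k_1-1}\log(2^km)=\kappa(L^2-\log^2m)+O(L\log L).$$

If $C_0$ is large enough, (3) yields $t_{k_1}\le32^{-p}$. Every cluster $v$ of level $k_1$ then satisfies $\max_j\tilde U_{v,j}\le1/4+1/32$.

Let $D_v$ be the sum of $2^{\operatorname{level}(w)-k_1}$ over the discarded clusters $w\subseteq v$. Induction over the levels shows that $U_{v,j}\le\tilde U_{v,j}+D_v$ for every $j$. Also $ED_v\le k_1/L^2\le2/L$. By Markov's inequality,

$$P\big(\max_jU_{v,j}>5/16\big)\le64/L\le1/128 .$$

The $K$ clusters of level $k_1$ are separated by lags of at least $n/(4K)$. Apply Lemma 2 to the indicators of the last event. With probability at least $1-CL^{\theta+1}n^{-\theta}$, that event occurs for at most a quarter of these clusters. Every $E_j$ then occurs in a proportion of the blocks that is at most $\frac14+\frac34\cdot\frac5{16}=\frac{31}{64}$. ∎

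*Proof of Theorem 2*

(i) Let $o$ minimize $\|f_j-f\|_1$, with minimum value $a$. Since $|\psi_{oj}|\le2$ and $\sum_k\alpha(k)<\infty$, each block average of $\psi_{oj}$ has variance at most $C/m$. For a suitable $\delta=Cm^{-1/2}$, it differs from its mean by more than $\delta$ with probability at most $1/128$.

By Theorem 1, outside an event of probability $CL^{\theta+1}n^{-\theta}$ we have, for all $j$,

$$\hat\psi_{oj}\le E\psi_{oj}(Z_0)+\delta\le a-\tfrac12\|f_j-f_o\|_1+\delta .$$

Since $\hat\psi_{ij}=-\hat\psi_{ji}$,

$$\tfrac12\|f_{\hat\imath}-f_o\|_1-a-\delta\le\hat\psi_{\hat\imath o}\le\max_j\hat\psi_{\hat\imath j}\le\max_j\hat\psi_{oj}\le a+\delta .$$

Thus $\|f_{\hat\imath}-f\|_1\le5a+4\delta$. On the exceptional event the loss is at most 2.

(ii) For $\gamma<1$, (3) gives $m=n^{\sqrt{1-\gamma}+o(1)}$, which proves the upper bound. For $\gamma=1$ the upper bound is trivial.

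For the lower bounds, apply Lemma 3 with $N=1$, $\varepsilon=m^{-1/2}$ and $d=\lfloor M_n/2\rfloor$. The family in that lemma then has $2d\le M_n$ members.

If $0<\gamma\le1$, fix $b\in(\sqrt{1-\gamma},1)$. Choose $\theta'>\theta$ so that $\theta'(1-b^2)<\theta\gamma$, and put $m=\lfloor n^b\rfloor$. Condition (8) holds for large $n$, so the risk is at least $cn^{-b/2}$. Now let $b$ decrease to $\sqrt{1-\gamma}$.

If $\gamma>1$, choose $\theta<\theta'<\theta\gamma$ and $m=m_0$. The risk is then bounded below by a positive constant.

If $\gamma=0$, use independent data from the two densities $1\pm\frac12n^{-1/2}\phi(x)\phi(y)$, with $\phi$ as in (7). Le Cam's two-point bound gives $cn^{-1/2}$.

All these processes satisfy $\rho(k)\le C_\alpha k^{-\theta}$, which proves the last assertion. ∎

*Proof of Theorem 3*

We begin with the upper bound. The loss of $\hat f$ is at most $B^2$, so we may assume $\gamma<1$. Put $q_0(y)=\int q(x,y)\,dx$ and $v_j=Ee^\circ(X_{0j},Y_0)$.

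For $j\ne J$, the variables $X_{0j}$ and $Y_0$ are independent, so $v_j=0$. Further, $v_J=\iint e\,(q-q_0)$. Taylor approximation on each cell gives

$$\|q-q_0\|_2^2\le|v_J|^2+CN^{-2s}.$$

Fix $j$, and let $\Sigma_k$ be the lag $k$ covariance matrix of $e^\circ(X_{tj},Y_t)$. The density of $(X_{tj},Y_t)$ is at most $B$, so the operator norm of $\Sigma_k$ is at most $B$. Its nuclear norm is the maximum of $\operatorname{tr}(O\Sigma_k)$ over orthogonal matrices $O$. Since $|e^\circ|\le CN$, Lemma 1 bounds this by $CN^2\alpha(k)$, where we put $\alpha(0)=1$. The Frobenius norm therefore satisfies $\|\Sigma_k\|_F\le CN\alpha(k)^{1/2}$.

Write the two averages that define $S_j$ as $v_j+\xi$ and $v_j+\zeta$. As $\theta>2$, their common covariance matrix $\Sigma$ satisfies

$$\operatorname{tr}\Sigma\le CN^2/m,\qquad\|\Sigma\|_F\le CN/m .$$

Let $\tilde\xi$ and $\tilde\zeta$ be obtained by setting $\xi$ and $\zeta$ to zero when their squared norms exceed $C'N^2/m$. For large $C'$, each is changed with probability at most $1/512$. Their second moment matrices are dominated by $\Sigma$. Applying Lemma 1 to $\tilde\xi\tilde\xi^T$ and $\tilde\zeta\tilde\zeta^T$, and using $N\le m$, we get

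$$E\langle\tilde\xi,\tilde\zeta\rangle^2\le\|\Sigma\|_F^2+C(N^2/m)^2m^{-\theta}\le C(N/m)^2 .$$

Also $E\langle v_j,\xi+\zeta\rangle^2\le C|v_j|^2N/m$. By Chebyshev's inequality, for large $C_1$ and with probability at least $127/128$,

$$\big|S_j-|v_j|^2\big|\le\tfrac12|v_j|^2+C_1N/m .\tag{6}$$

By Theorem 1, all the medians $\hat S_j$ satisfy (6), outside an event of probability $CL^{\theta+1}n^{-\theta}$. When they do, no $j\ne J$ exceeds the threshold. So either $\hat q_J$ is chosen, or $\hat q_0$ is chosen and $|v_J|^2\le4C_1N/m$. In the second case $\|q-q_0\|_2^2\le Cm^{-2s/(2s+1)}$.

The trace bound above, applied to the full sample and its basis, gives $E\|\hat q_J-q\|_2^2\le Cn^{-s/(s+1)}$. Moreover $\|\hat q_0-q_0\|_2\le\|\hat q_J-q\|_2$, and the final projection does not increase the error. This proves the upper bound.

For the lower bounds, the densities (7) satisfy A.2 when $\varepsilon\le c_1N^{-s}$, for a small constant $c_1\le1/2$. With independent data, $j$ fixed and $N\asymp n^{1/(2s+2)}$, Assouad's lemma gives the usual bound $cn^{-s/(s+1)}$ (Tsybakov, 2009, Chapter 2). This settles the case $\gamma=0$.

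For $0<\gamma\le1$, choose $b$ and $\theta'$ as in the preceding proof, and put

$$N=\lfloor n^{b/(2s+1)}\rfloor,\qquad m=\lfloor N^{2s+1}\rfloor,\qquad\varepsilon=c_1N^{-s}.$$

Lemma 3 applies for large $n$. Since $E\|\hat f-f\|_2^2\ge(E\|\hat f-f\|_1)^2$ on the unit cube, we obtain $R_n^*\ge cn^{-2sb/(2s+1)}$. Let $b$ decrease to $\sqrt{1-\gamma}$.

For $\gamma>1$, use $\theta<\theta'<\theta\gamma$, $N=1$, $m=m_0$ and $\varepsilon=\min(c_1,m_0^{-1/2})$. ∎

*Proof of Corollary 1*

For the upper bound, apply Theorem 2(i) to an $\varepsilon$-net with $\varepsilon^{-r}=\kappa L^2/2$.

For the lower bound, let $x\in[0,1]^{\mathbb N}$ and $\varepsilon_k=(3k)^{-1/r}$. Let $\mathcal F$ consist of the densities $1\pm\varepsilon_k\phi(x_j)\phi(y)$ on $[0,1]$, for $k\ge1$ and $2^k\le j<2^{k+1}$.

The members with $\varepsilon_k\le\varepsilon$ are within $\varepsilon$ of the uniform density. If there are others and $k$ is their largest index, a net of size at most $16^k\le\exp(\varepsilon^{-r})$ suffices. So the entropy condition holds.

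Apply Lemma 3 to the $d=2^k$ coordinates of group $k=\lceil CL^2\rceil$, with $C$ large, $N=1$, $m=m_0$ and $\varepsilon=\varepsilon_k$. Let all other coordinates be independent uniform noise, which affects neither the mixing bound nor the proof of the lemma. The risk is at least $c\varepsilon_k\ge c'L^{-2/r}$. ∎

**Auxiliary results**

The first lemma is a known form of Grothendieck's inequality; compare Dehling and Philipp (1982).

**LEMMA 1.** *Let $\xi$ and $\zeta$ be random vectors that are functions of the past and of the future at lag $k$, with $|\xi|\le a$ and $|\zeta|\le b$. Then $|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le10ab\,\alpha(k)$.*

PROOF: After scaling, append one coordinate for each vector, so that both become unit vectors and the inner products are unchanged. For unit vectors $u,v$ and a standard normal vector $G$,

$$\langle u,v\rangle=\sin\Big(\frac\pi2E\big[\operatorname{sgn}\langle u,G\rangle\operatorname{sgn}\langle v,G\rangle\big]\Big).$$

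Every power of this expectation is an average of products $g(u)g(v)$ with $|g|\le1$. For each such product, $|\operatorname{Cov}(g(\xi),g(\zeta))|\le4\alpha(k)$. Expand the sine, and compare $(\xi,\zeta)$ with an independent pair having the same marginals. The difference is at most $4\sinh(\pi/2)\alpha(k)\le10\alpha(k)$. ∎

**LEMMA 2.** *Let $W_1,\dots,W_K\in[0,1]$ be functions of successive stretches of the process, separated by lags of at least $g$. If $EW_i\le1/128$ for all $i$, then*

$$P\Big(K^{-1}\sum_iW_i>1/4\Big)\le e^{-K/128}+2K\alpha(g).$$

PROOF: Put $I_i=1\{W_i>1/8\}$, so that $EI_i\le1/16$. The event in question implies $K^{-1}\sum_iI_i>1/8$.

Any event determined by $((I_1,\dots,I_{i-1}),I_i)$ is a disjoint union of two rectangles. Making $I_i$ independent of its predecessors therefore costs at most $2\alpha(g)$ in total variation. Do this for each $i$, and apply Hoeffding's inequality. ∎

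We now describe the family used for the lower bounds. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. A *pattern* is an $N\times N$ array $\sigma$ of signs. On the unit cube define

$$u_\sigma(v,y)=\varepsilon\sum_{i,l=0}^{N-1}\sigma_{il}\,\phi(Nv-i)\,\phi(Ny-l),\qquad f_{j,\sigma}(y|x)=1+u_\sigma(x_j,y).\tag{7}$$

**LEMMA 3.** *Let $\theta'>\theta$ and $\kappa'=\theta'/(2\log2)$. There is $m_0\ge4$, depending only on $\theta,\theta'$ and $C_\alpha$, with the following property. Suppose that $m_0\le m\le n$, $0<\varepsilon\le1$, $m\varepsilon^2\le N$ and*

$$\log d\ge\kappa'(L^2-\log^2m)+(2\theta'+5)L .\tag{8}$$

*Suppose also that either $N=1$ or $4Ne^{-m/(3N)}\le C_\alpha m^{-2\theta}$. Then every estimator has $E\|\hat f-f\|_1\ge c\varepsilon$ for some process that satisfies* A.1, *has $X_t$ uniform on $[0,1]^d$, and has $f$ of the form* (7). *If $N=1$, this process also satisfies $\rho(k)\le C_\alpha k^{-\theta}$.*

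PROOF: *Construction.* Put $\eta=m^{-2\theta'-2}$. For $\ell\ge m$ let

$$\omega(\ell)=\kappa'(\log^2\ell-\log^2m),\qquad\lambda(\ell)=\eta\,\ell^{-2}e^{-\omega(\ell)},$$

and let $\lambda(\ell)=0$ for $\ell<m$. For large $m$ we have $\omega(\ell)\ge(2\theta'+2)\log(\ell/m)$, so

$$\eta e^{-\omega(\ell)}\le\ell^{-2\theta'-2}\qquad(\ell\ge m).\tag{9}$$

Let $T$ take the value $\ell\ge m$ with probability $\lambda(\ell)$, and the value 1 otherwise. By (9), $\mu=ET\le2$ and $P(T=1)^m\ge1/2$ for large $m$.

Partition $\mathbb Z$ into *spells* by a stationary renewal process with lengths distributed as $T$. A given interval of length $\ell$ is then a spell with probability $P(T=\ell)/\mu$. Give each spell an independent uniform pattern. We call the sequence of patterns in force at successive times a *spell process*.

Fix $(J,\sigma)$. Put $\sigma_{tJ}=\sigma$ for all $t$. For $j\ne J$, let $(\sigma_{tj})_t$ be independent spell processes. Let the $Y_t$ be independent and uniform on $[0,1]$, independently of the patterns. Given all of these, draw the $X_{tj}$ independently, with densities $1+u_{\sigma_{tj}}(\cdot,Y_t)$.

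This process is strictly stationary. Since $u_\sigma$ averages to zero over the patterns, $(X_t,Y_t)$ has density $1+u_\sigma(x_J,y)$. So $X_t$ is uniform and $f=f_{J,\sigma}$.

*Mixing.* Given the whole sequence $Y$, the coordinate processes $(X_{tj})_t$ are independent, and coordinate $J$ has independent terms. We use the theorem of Csáki and Fischer (1963); see Bradley (2007, Chapter 6). It states that, for independent pairs $(\xi_j,\zeta_j)$, the maximal correlation between $(\xi_j)_j$ and $(\zeta_j)_j$ is the supremum of the maximal correlations within the pairs. The conditional bound of Lemma 4 therefore holds for the whole vector process, whatever $d$ is.

If $\xi$ and $\zeta$ are functions of the past and the future of $Z$, then $E(\xi|Y)$ and $E(\zeta|Y)$ depend on disjoint sets of the $Y_t$. Hence $\operatorname{Cov}(\xi,\zeta)=E\operatorname{Cov}(\xi,\zeta|Y)$.

When $N=1$, every $Y$ is balanced in the sense of Lemma 4, and the Cauchy–Schwarz inequality gives $\rho(k)\le C_\alpha k^{-\theta}/2$. Otherwise, Chernoff's bound shows that $Y$ is unbalanced with probability at most $2Ne^{-m/(3N)}$. Thus

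$$\alpha(k)\le\tfrac12C_\alpha k^{-\theta}+2Ne^{-m/(3N)}1\{k<m^2\}\le C_\alpha k^{-\theta}.$$

*Risk.* Give $(J,\sigma)$ the uniform prior, and reveal all $\sigma_{tj}$ with $1\le t\le n$. The data then carry no further information about $(J,\sigma)$. Let $\mathcal S$ be the set of coordinates whose pattern is constant on $[1,n]$.

All constant paths of a spell process have the same probability. By Bayes' formula, the posterior is uniform on $\{(j,\sigma_{1j}):j\in\mathcal S\}$.

Each $j\ne J$ belongs to $\mathcal S$ with probability at least $\lambda(n)/2$, independently of the others. By (8), $d\lambda(n)\ge n\ge4$. So $\mathcal S$ has at least two members with probability at least $1-e^{-1}$.

For $j\ne j'$, integrating out $x_{j'}$ gives

$$\|f_{j,\sigma}-f_{j',\sigma'}\|_1\ge\iint|u_\sigma|=\varepsilon\Big(\int|\phi|\Big)^2 .$$

When $|\mathcal S|\ge2$, the triangle inequality shows that the posterior expected loss is at least half of this. The Bayes risk is therefore at least $c\varepsilon$. ∎

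**LEMMA 4.** *In the construction above, fix $k\ge1$ and $j\ne J$. Call $Y$ balanced if, in each of the time windows $[1-m,0]$ and $[k,k+m-1]$, every interval $[l/N,(l+1)/N)$ contains at most $2m/N$ of the $Y_t$. Let $m\ge m_0$ and $m\varepsilon^2\le N$. If $Y$ is balanced, or if $k\ge m^2$, then given $Y$ the maximal correlation between $(X_{tj})_{t\le0}$ and $(X_{tj})_{t\ge k}$ is at most $C_\alpha k^{-\theta}/2$.*

PROOF: All expectations are conditional on $Y$. Let $\xi$ and $\zeta$ be functions of the two sequences, with mean zero and variance one. Let $R\ge0$ be the right endpoint of the spell containing 0, and let $k-R'$ be the left endpoint of the spell containing $k$. Then $P(R=i)=P(R'=i)=P(T>i)/\mu$. We split $E\xi\zeta$ according to whether 0 and $k$ lie in the same spell.

*Different spells.* Define the power series

$$F(z)=\sum_{i\ge0}E(\xi;R=i)z^i,\qquad G(z)=\sum_{i\ge0}E(\zeta;R'=i)z^i,\qquad Q(z)=\sum_{i\ge0}P(T>i)z^i .$$

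The renewal sequence $(\nu_i)$ of $T$ has generating function $1/\{(1-z)Q(z)\}$. By the renewal property,

$$E(\xi\zeta;R<k)=\mu\sum_{i+l\le k-1}E(\xi;R=i)\,\nu_{k-1-i-l}\,E(\zeta;R'=l).$$

This is the coefficient of $z^{k-1}$ in $\mu\,\{F(z)/(1-z)\}\,G(z)/Q(z)$.

Give power series the submultiplicative norm $\|\sum c_iz^i\|=\sum(1+i)^\theta|c_i|$. By (9), $P(R>i)\le C\max(i+2,m)^{-2\theta'-2}$. Hence

$$\Delta:=\sum_{i\ge0}(i+2)^\theta P(R>i)^{1/2}\le Cm^{\theta-\theta'}.$$

As $E\xi=0$, the coefficients of $F(z)/(1-z)$ are $-E(\xi;R>i)$, so this series has norm at most $\Delta$. Similarly $\|G\|\le1+\Delta$ and $\|Q-1\|\le2\Delta$. Once $\Delta\le1/4$, we have $\|1/Q\|\le2$, and

$$|E(\xi\zeta;R<k)|\le5\Delta k^{-\theta}.\tag{10}$$

*The same spell.* Let $\xi_a(\sigma)$ be the mean of $\xi$ given that the spell containing 0 starts at $1-a$ and has pattern $\sigma$. Let $\bar\xi_a$ be its root mean square over $\sigma$. Define $\bar\zeta_b$ in the same way, for a spell containing $k$ and ending at $k+b-1$. Then

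$$|E(\xi\zeta;R\ge k)|\le\sum_{a,b\ge1}\lambda(a+b+k-1)\,\bar\xi_a\bar\zeta_b .\tag{11}$$

For $a\ge m$ put $w(a)=\eta e^{-\omega(a)}/(a\log a)$. For $a<m$ put $w(a)=1/m$ if $Y$ is balanced, and $w(a)=w(m)$ otherwise. We claim that

$$\sum_aw(a)\bar\xi_a^2\le C,\qquad\sum_bw(b)\bar\zeta_b^2\le C .\tag{12}$$

By symmetry it suffices to treat $\xi$. The spell containing 0 starts at $1-a$ with probability $P(T\ge a)/\mu$. Jensen's inequality therefore gives $\sum_aP(T\ge a)\bar\xi_a^2\le2$.

For $a\ge m$, the function $\omega$ varies by a bounded amount on $[a,a+a/\log a]$. Summing $\lambda$ over that interval gives $P(T\ge a)\ge cw(a)$. For $a<m$ we have $P(T\ge a)\ge cw(m)$. It remains to show that $\bar\xi_a^2\le C$ when $a<m$ and $Y$ is balanced.

Let $E_0$ denote expectation given that each of the times $1-a,\dots,0$ is a spell of length one. This event has probability $P(T=1)^a/\mu\ge1/4$, so $E_0\xi^2\le4$. Under $E_0$, the observations at these times are independent and uniform. The earlier observations are independent of them, and have the same law as when a single spell starts at $1-a$. Hence

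$$\xi_a(\sigma)=E_0(\xi\Lambda_\sigma),\qquad\Lambda_\sigma=\prod_{t=1-a}^0\{1+u_\sigma(X_{tj},Y_t)\}.$$

Using $1+v\le e^v$, we obtain

$$0\le E_0\Lambda_\sigma\Lambda_{\sigma'}\le\exp\Big(\sum_{i,l}\sigma_{il}\sigma'_{il}\tau_l\Big),\qquad\tau_l=\frac{\varepsilon^2}N\Big(\int\phi^2\Big)\sum_{t=1-a}^0\phi(NY_t-l)^2 .$$

Balance and $m\varepsilon^2\le N$ give $\tau_l\le2/N$. The average of $E_0\Lambda_\sigma\Lambda_{\sigma'}$ over $\sigma'$ is thus at most $\prod_{i,l}\cosh\tau_l\le e^2$. The largest eigenvalue of a symmetric matrix with nonnegative entries is at most its largest row sum. Applied to this Gram matrix, that bound gives $\bar\xi_a^2\le e^2E_0\xi^2\le4e^2$. This proves (12).

Next we show that, for $\ell=a+b+k-1\ge m$,

$$\frac{\lambda(\ell)^2}{w(a)w(b)}\le C\ell^{-2-2\theta'}\log^2\ell .\tag{13}$$

If $a,b\ge m$, we use $a+b\le\ell$ and the fact that $\omega$ is increasing and concave:

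$$\omega(a)+\omega(b)\le2\omega(\ell/2)=2\omega(\ell)-2\theta'\log\ell+\theta'\log2 .$$

This gives (13), and it is the step that fixes the value of $\kappa'$.

If $\min(a,b)<m$ and $Y$ is balanced, the left side of (13) is at most $\eta e^{-\omega(\ell)}\ell^{-2}\log\ell$, and (9) applies.

If $\min(a,b)<m$ and $Y$ is unbalanced, the left side is at most $e^{-\omega(\ell)}\ell^{-2}\log^2\ell$. In this case $\ell\ge k\ge m^2$, so $\omega(\ell)\ge\frac34\kappa'\log^2\ell\ge2\theta'\log\ell$ for large $m$. Thus (13) holds in all cases.

Each value of $\ell$ arises from at most $\ell$ pairs $(a,b)$. Put $\ell_0=\max(k,m)$. By the Cauchy–Schwarz inequality, (12) and (13), the right side of (11) is at most

$$C\Big(\sum_{\ell\ge\ell_0}\ell^{-1-2\theta'}\log^2\ell\Big)^{1/2}\le C\ell_0^{-\theta'}\log\ell_0\le Ck^{-\theta}\sup_{\ell\ge m}\ell^{\theta-\theta'}\log\ell .$$

Since $\theta'>\theta$, this bound and (10) add up to at most $C_\alpha k^{-\theta}/2$ when $m_0$ is large enough. ∎
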